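# A Short Ergodicity Proof for Adaptive Delayed Acceptance Samplers That Do Not Stall

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short, self-contained proof of the ergodicity theorem of Cui, Fox and O'Sullivan for the adaptive delayed acceptance Metropolis–Hastings algorithm (ADAMH), with a correction that cannot be avoided. The theorem assumes compact spaces, bounded proposal densities with respect to a finite measure, continuity and support conditions, ergodic Metropolis–Hastings kernels, and diminishing adaptation. A counterexample shows that these conditions, read literally, are insufficient. The original proof also uses joint continuity of the acceptance probability, which they do not imply. Under the printed conditions, and for a target that is not a point mass, we prove that ADAMH is ergodic if and only if its runs of rejections are asymptotically bounded in probability. The statement that the original proof supports follows in two lines. The argument rests on a variance identity and a telescoping sum, and quotes no convergence theorem for Markov chains or adaptive MCMC.

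*Keywords:* adaptive MCMC, delayed acceptance, diminishing adaptation, ergodicity

## 1. Introduction

### 1.1. Overview

When a posterior density is expensive to evaluate, it pays to screen proposals with a cheap approximation. The delayed acceptance algorithm of Christen and Fox (2005) does this while preserving the exact target. Cui, Fox and O'Sullivan (2011), referred to below as CFO, let both the approximation and the proposal learn from the run. Their Theorem 1 asserts that the resulting algorithm, ADAMH, is ergodic under six conditions, labelled (a)–(f).

Their proof has three layers. Ergodicity of each fixed delayed acceptance kernel is taken from Christen and Fox (2005), and rests on the convergence theory of irreducible aperiodic chains. The convergence is then made uniform in the state and the adaptation indices, by decomposing the $n$-step kernels and showing that their distance to the target is continuous. Finally, the coupling theorem of Roberts and Rosenthal (2007) transfers this simultaneous uniform ergodicity to the adaptive process.

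The journal treatment of Cui et al. (2019) also proceeds through simultaneous uniform ergodicity, and Fox et al. (2020, Appendix A) give a more compact proof. These later versions have their own lists of conditions, and our counterexample concerns only the 2011 statement. Among general results, Chotard (2026) extends the continuity and coupling argument to non-compact spaces, while the martingale account of Laitinen and Vihola (2024) takes simultaneous uniform ergodicity as a hypothesis. For a single kernel, Forré (2026) avoids the classical theory by treating the absolutely continuous and singular parts of the law separately, a division that we also make.

The proof given here needs no convergence theorem for fixed kernels, no $n$-step densities and no coupling. Under repeated application of a delayed acceptance kernel, the variance of a bounded function must at some step almost stop decreasing. The function is then almost unchanged by two steps of the ordinary Metropolis–Hastings (MH) chain. That chain is ergodic by assumption, so the function is almost constant. Such an averaged statement suffices, because an accepted proposal comes from a bounded density.

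What can go wrong is that proposals stop being accepted. Conditions (a)–(f) do not exclude this, and **the theorem is false if they are read literally**. We prove that, under (a)–(f) and for a target that is not a point mass, stalling is the only obstruction. Our Theorem 1 therefore gives the conclusion of CFO in every such case in which it is true. Corollary 1 is their theorem with the properties used in their proof made explicit.

Several ingredients are borrowed. Freezing the kernel over a window of time is the idea of Roberts and Rosenthal (2007), and doing so by a telescoping sum is standard (see Fort et al., 2011). Delayed acceptance is compared with its parent MH kernel by Christen and Fox (2005) and Banterle et al. (2019). Our variance argument is a qualitative relative of the Dirichlet form comparisons of Andrieu et al. (2022). The condition on rejections takes the place of the containment condition of Roberts and Rosenthal (2007), whose necessity under further assumptions is studied by Bai (2009).

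### 1.2. Outline of this paper

Section 2 fixes the algorithm and notation. Section 3 proves the theorem and two corollaries. The counterexample is in Section 4, and Section 5 closes with a discussion.

## 2. Adaptive delayed acceptance

### 2.1. The algorithm

Let $\lambda$ be a finite measure on the state space $\mathcal X$. Densities are taken with respect to $\lambda$ and are jointly measurable in their arguments. The target $\pi$ has density $h$, and $S=\{x:h(x)>0\}$. We assume that $\pi$ is not a point mass; that trivial case is dealt with after Theorem 1.

The proposal densities are $q_\gamma(x,\cdot)$, $\gamma\in\mathcal Y$, and the state-dependent approximations to $h$ are $h^*_{\xi,x}$, $\xi\in\mathcal E$. Write $\theta=(\gamma,\xi)\in\mathcal T=\mathcal Y\times\mathcal E$, and set

$$
\alpha_\theta(x,y)=\min\left[1,\frac{h^*_{\xi,x}(y)\,q_\gamma(y,x)}{h^*_{\xi,x}(x)\,q_\gamma(x,y)}\right],\qquad
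f_\theta=q_\gamma\alpha_\theta,\qquad
\beta_\theta(x,y)=\min\left[1,\frac{h(y)f_\theta(y,x)}{h(x)f_\theta(x,y)}\right].
$$

We read $0/0$ as $0$, and $a/0$ as $\infty$ for $a>0$.

ALGORITHM 1. *ADAMH. Step $n$ starts from the history $\mathcal F_n$, which determines the state $X_n$ and the index $\Theta_n=(\Gamma_n,\Xi_n)$.*

1. *Draw $Y_n$ from $q_{\Gamma_n}(X_n,\cdot)$.*
2. *Promote $Y_n$ with probability $\alpha_{\Theta_n}(X_n,Y_n)$. If it is promoted, accept it with probability $\beta_{\Theta_n}(X_n,Y_n)$.*
3. *Put $X_{n+1}=Y_n$ if $Y_n$ is accepted. Otherwise call $Y_n$ rejected and put $X_{n+1}=X_n$.*
4. *Choose $\Theta_{n+1}$ using the history so far.*

Every accepted proposal lies in $S$. We fix an arbitrary initial condition, and call ADAMH *ergodic* if $\|\mathcal L(X_n)-\pi\|_{TV}\to0$, where $\|\mu-\nu\|_{TV}=\sup_A|\mu(A)-\nu(A)|$.

### 2.2. Transition kernels

With $g_\theta=f_\theta\beta_\theta$, one step has kernel

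$$
K_\theta(x,dy)=g_\theta(x,y)\lambda(dy)+[1-\rho_\theta(x)]\delta_x(dy),\qquad
\rho_\theta(x)=\int g_\theta(x,y)\lambda(dy).
$$

Replacing $f_\theta$ by $q_\gamma$ gives the ordinary MH kernel $P_\gamma$, called $K_\gamma$ by CFO. Denote its density of accepted moves by $p_\gamma$. Then

$$
\begin{aligned}
h(x)g_\theta(x,y)&=\min[h(x)f_\theta(x,y),\ h(y)f_\theta(y,x)],\\
h(x)p_\gamma(x,y)&=\min[h(x)q_\gamma(x,y),\ h(y)q_\gamma(y,x)].
\end{aligned}\tag{1}
$$

The right-hand sides are symmetric, so both kernels are reversible with respect to $\pi$.

## 3. Ergodicity of the algorithm

### 3.1. Conditions and theorem

Let $R_{n,l}$ be the event that $Y_n,\dots,Y_{n+l-1}$ are all rejected. Conditions (a)–(f) below are those of CFO. They print (f) without a quantifier on $x$. We use the supremum, as Roberts and Rosenthal (2007) do, and cover the pointwise reading in Section 3.3.

THEOREM 1. *In the setting of Section 2, assume the following.*

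*(a) $\mathcal X$, $\mathcal Y$ and $\mathcal E$ are compact metric spaces with their Borel $\sigma$-algebras.*

*(b) $\|P_\gamma^k(x,\cdot)-\pi\|_{TV}\to0$ as $k\to\infty$, for all $x$ and $\gamma$.*

*(c) The densities $q_\gamma(x,y)$ are bounded by a constant $M$, and are continuous in $(x,\gamma)$ for each $y$.*

*(d) If $p_\gamma(x,y)>0$, then $h^*_{\xi,x}(y)>0$ for all $\xi$.*

*(e) $h^*_{\xi,x}(y)$ is continuous in $(x,\xi)$ for each $y$.*

*(f) $\sup_x\|K_{\Theta_{n+1}}(x,\cdot)-K_{\Theta_n}(x,\cdot)\|_{TV}\to0$ in probability.*

*Then ADAMH is ergodic if and only if it does not stall, in the sense that*

$$
\lim_{l\to\infty}\ \limsup_{n\to\infty}\ \Pr(R_{n,l})=0.\tag{2}
$$

**Proof:** *Step 1: comparison with MH.* We show that for $x\in S$,

$$
P_\gamma(x,\cdot)\ll K_\theta(x,\cdot),\quad\text{and}\quad\theta\mapsto K_\theta(x,\cdot)\text{ is continuous in total variation.}\tag{3}
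$$

Fix $y$. Since $f_\theta\le q_\gamma$, (1) gives $0\le g_\theta(x,y)\le p_\gamma(x,y)$, and the upper bound is continuous in $\gamma$. Hence $g_\theta(x,y)$ is zero and continuous at any $\theta$ where $p_\gamma(x,y)=0$.

At any other $\theta$, (1) shows that $h(y)$, $q_\gamma(x,y)$, $q_\gamma(y,x)$ and $p_\gamma(y,x)$ are positive. By (d), the ratios in $\alpha_\theta(x,y)$ and $\alpha_\theta(y,x)$ then have positive numerators. So $g_\theta(x,y)$ is positive, and it is continuous at $\theta$ by (c) and (e).

Thus $g_\theta(x,\cdot)$ and $p_\gamma(x,\cdot)$ have the same zeros, and $K_\theta$ rejects at least as often as $P_\gamma$. This gives the absolute continuity in (3), and bounded convergence gives the continuity.

*Step 2: the fixed kernels mix on average.* We claim that

$$
\varepsilon_m:=\sup_{\theta,\varphi}\int_S|K_\theta^m\varphi|\,d\lambda\longrightarrow0,\tag{4}
$$

where $\varphi$ ranges over measurable functions with $|\varphi|\le1$ and $\pi(\varphi)=0$. We use the following fact twice. If $\nu\ll\mu$ are finite measures, then a uniformly bounded sequence that tends to zero in $L^2(\mu)$ also does so in $L^2(\nu)$.

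Write $\|\cdot\|$ for the norm of $L^2(\pi)$. Since $\lambda|_S\ll\pi$, it suffices to prove $\|K_{\theta_m}^m\varphi_m\|\to0$ for arbitrary sequences $\theta_m$ and $\varphi_m$. By compactness we may work along a subsequence on which $\theta_m\to\theta=(\gamma,\xi)$.

The numbers $\|K_{\theta_m}^j\varphi_m\|^2$, $0\le j\le m$, are non-increasing and lie in $[0,1]$. So for some $j<m$, the functions $u_m=K_{\theta_m}^j\varphi_m$ and $v_m=K_{\theta_m}u_m$ satisfy

$$
\iint[u_m(y)-v_m(x)]^2\,\pi(dx)K_{\theta_m}(x,dy)=\|u_m\|^2-\|v_m\|^2\le\frac1m .
$$

The equality follows by expanding the square and using the invariance of $\pi$. The integrand is at most $4$. By (3), the integral therefore still tends to zero when $K_{\theta_m}$ is replaced first by $K_\theta$ and then by $P_\gamma$.

Let $Z_0,Z_1,\dots$ be the stationary chain with kernel $P_\gamma$. We have shown that $u_m(Z_2)-v_m(Z_1)\to0$ in mean square. By reversibility, so does $u_m(Z_0)-v_m(Z_1)$. Hence $u_m(Z_2)-u_m(Z_0)\to0$, and by stationarity $u_m(Z_{2k})-u_m(Z_0)\to0$ for each fixed $k$. Conditioning on $Z_0$ gives $\|P_\gamma^{2k}u_m-u_m\|\to0$. As $|u_m|\le1$ and $\pi(u_m)=0$,

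$$
\limsup_m\|u_m\|^2=\limsup_m\|P_\gamma^{2k}u_m\|^2\le4\int\|P_\gamma^{2k}(x,\cdot)-\pi\|_{TV}^2\,\pi(dx).
$$

By (b), the right-hand side tends to zero as $k\to\infty$. Since $\|K_{\theta_m}^m\varphi_m\|\le\|u_m\|$, this proves (4).

*Step 3: the adaptive process.* Fix $l,m\ge1$. Put $K=K_{\Theta_n}$, $s=n+l$ and $\varphi=1_A-\pi(A)$, for a measurable set $A$. Outside $R_{n,l}$, the state $X_s$ lies in $S$ and equals one of $Y_n,\dots,Y_{s-1}$. Given $\mathcal F_n$, each of these has density at most $M$. Therefore

$$
\mathrm E|K^m\varphi(X_s)|\le\Pr(R_{n,l})+lM\varepsilon_m.\tag{5}
$$

Telescoping, and conditioning the $j$th term on $\mathcal F_{s+j}$, gives

$$
\mathrm E\varphi(X_{s+m})-\mathrm EK^m\varphi(X_s)
=\sum_{j=0}^{m-1}\mathrm E\left[(K_{\Theta_{s+j}}-K_{\Theta_n})K^{m-j-1}\varphi\,(X_{s+j})\right].\tag{6}
$$

By (f) and the triangle inequality, each term tends to zero as $n\to\infty$, uniformly in $A$. Combining (5) and (6),

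$$
\limsup_n\|\mathcal L(X_n)-\pi\|_{TV}\le\limsup_n\Pr(R_{n,l})+lM\varepsilon_m.
$$

Letting $m\to\infty$ and then $l\to\infty$ shows that (2) implies ergodicity.

*The converse.* Put $\rho_*(x)=\min_\theta\rho_\theta(x)$ on $S$, where the minimum is attained by Step 1, and put $\rho_*=0$ elsewhere. Then

$$
\rho_*(x)>0\quad\text{for }x\in S.\tag{7}
$$

Otherwise (3) would give $P_\gamma(x,\cdot)=\delta_x$ for some $\gamma$, and (b) would force $\pi=\delta_x$. If ADAMH is ergodic, then as $n\to\infty$,

$$
\Pr(R_{n,l})\le\mathrm E\big[(1-\rho_*(X_n))^l\big]\longrightarrow\int(1-\rho_*)^l\,d\pi .
$$

By (7), the limit tends to zero as $l\to\infty$. ■

In the excluded case $\pi=\delta_z$, every accepted move goes to $z$ almost surely, and the argument for (7) applies at every other point of $S$. From any start in $S$ the process is therefore absorbed at $z$, and is ergodic.

### 3.2. Conditions that rule out stalling

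The proof of CFO asserts, and uses, that $\rho_\theta(x)$ is jointly continuous in $(x,\theta)$. It also uses convergence of $K_\theta^n(x,\cdot)$ to $\pi$ from every $x$, which requires $\rho_\theta(x)>0$ at any zero of $h$. The following is thus their theorem, with these two properties stated.

COROLLARY 1. *Assume (a)–(f). Suppose that $\rho_\theta(x)$ is jointly continuous, and is positive at the zeros of $h$, if there are any. Then ADAMH is ergodic.*

**Proof:** By (7) and compactness, $\rho_\theta(x)\ge\delta$ on $\mathcal X\times\mathcal T$ for some $\delta>0$. Hence $\Pr(R_{n,l})\le(1-\delta)^l$, and (2) holds. ■

One may prefer to repair the statement by strengthening (c) and (e). This can be done without requiring $h$ to be continuous or bounded.

COROLLARY 2. *Assume (a)–(f). Suppose that $q_\gamma(x,y)$ and $h^*_{\xi,x}(y)$ are jointly continuous in all their arguments, and that either $h$ or $h^*$ is everywhere positive. Then ADAMH is ergodic.*

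**Proof:** Put $\hat g_\theta(x,y)=\min[f_\theta(x,y),\,h(y)f_\theta(y,x)]$, so that $g_\theta(x,y)\ge\hat g_\theta(x,y)/[1+h(x)]$. With our convention on ratios, $\hat g$ is lower semicontinuous in $(x,\theta)$. By Fatou's lemma, so is its integral over $y$.

By (d) and the positivity assumption, $\hat g_\theta(x,y)>0$ whenever $p_\gamma(x,y)>0$. By (b), this happens on a set of $y$ of positive measure. The integral therefore has a positive minimum $c$ on $\mathcal X\times\mathcal T$, and

$$
\rho_\theta(x)\ge b(x):=\frac{c}{1+h(x)}.
$$

Splitting $R_{n,l}$ according to the last acceptance before step $n$, if any, gives

$$
\Pr(R_{n,l})\le[1-b(X_0)]^l+M\sum_{i\ge l}\int(1-b)^i\,d\lambda .
$$

The full series has sum $\int b^{-1}d\lambda=[\lambda(\mathcal X)+1]/c<\infty$, so (2) holds. ■

### 3.3. Pointwise diminishing adaptation

All three results remain true if (f) is assumed only for each fixed $x\in S$. Condition (f) was used only in (6). With $d_x(\theta,\theta')=\|K_\theta(x,\cdot)-K_{\theta'}(x,\cdot)\|_{TV}$, it is enough to show that (2) implies $\mathrm E\,d_{X_t}(\Theta_n,\Theta_t)\to0$ as $n\to\infty$ with $t-n$ fixed.

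By (3), the functions $d_x$, $x\in S$, belong to the separable space $C(\mathcal T^2)$. Choose a sequence $d_{x_1},d_{x_2},\dots$ that is dense among them. Then $e_k(x)=\min_{i\le k}\|d_x-d_{x_i}\|_\infty$ decreases to zero on $S$. The argument for (5), applied to the $r$ steps before time $t$, gives

$$
\mathrm E\,d_{X_t}(\Theta_n,\Theta_t)\le\sum_{i\le k}\mathrm E\,d_{x_i}(\Theta_n,\Theta_t)+rM\int_Se_k\,d\lambda+\Pr(R_{t-r,r}).
$$

Now let $n$, $k$ and $r$ tend to infinity, in that order.

## 4. An example that stalls

We show that (a)–(f) alone do not imply ergodicity. Take $\mathcal X=\mathcal E=[0,1]$, with $\lambda$ Lebesgue measure. Let $\mathcal Y$ be a single point and $h=q=1$, so that MH draws independent samples from $\pi$. Define $w_0=1$ and

$$
w_\xi(y)=\min\big[1,\ \xi+|y/\xi-1|\big]\quad(\xi>0),\qquad
h^*_{\xi,x}(y)=\frac{w_\xi(y)}{\int w_\xi\,d\lambda}.
$$

We have $w_\xi(y)=1$ when $y=0$ or $y\ge2\xi$. So for each $y$, the function $\xi\mapsto w_\xi(y)$ is positive and continuous on all of $[0,1]$. By bounded convergence the same is true of the normalising constant. Conditions (a)–(e) follow.

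Adapt by the rule $\Xi_n=X_n$. Then $X_n$ is a Markov chain, and $X_n>0$ almost surely for $n\ge1$. For $x>0$, the function $w_x$ takes its minimum value $x$ at $y=x$. Every proposal is therefore promoted, and

$$
g_x(x,y)=\frac{x}{w_x(y)}\in[x,1],\qquad\rho_x(x)\le x+2x=3x.
$$

Because $g_x(x,y)\ge x$, the transition can be split as in Nummelin (1978). With probability $X_n$, step $n$ is an accepted move to a fresh uniform point, and we call it a renewal. After a renewal that lands at $x$, the mean wait for any acceptance is at least $1/(3x)$. The gaps between renewals are independent and identically distributed, with mean at least $\int_0^1(3x)^{-1}dx=\infty$.

In a possibly delayed renewal process whose gaps have infinite mean, the probability of a renewal at time $n$ tends to zero (Feller, 1968, Chapter XIII). Here that probability is $\mathrm EX_n$. Since $\pi$ has mean $1/2$, ADAMH is not ergodic. Yet

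$$
\Pr(\Xi_{n+1}\ne\Xi_n)\le3\,\mathrm EX_n\longrightarrow0,
$$

so (f) holds, even with the supremum over $x$.

The step of the original proof that fails is joint continuity: $\rho_x(x)\to0$ as $x\downarrow0$, whereas $\rho_0(0)=1$. Condition (e) controls $h^*_{\xi,x}(y)$ at fixed $y$, but the acceptance ratios also evaluate it at $y=x$.

## 5. Discussion

Under the conditions of CFO, ergodicity of ADAMH for a target that is not a point mass reduces to the single question of whether the sampler keeps moving. The proof of Theorem 1 uses no continuity in the state. It does not need convergence that is uniform over starting points either, because (5) requires only an integral over them.

This is a real saving. If $\lambda$ has no atoms and $h$ is unbounded, then (1) gives $\rho_\theta(x)\le M/h(x)$, so $\sup_x\|K_\theta^n(x,\cdot)-\pi\|_{TV}=1$ for every $n$. Simultaneous uniform ergodicity then fails, although Corollary 2 allows such targets. Like the original argument, ours relies on compactness and gives no explicit rate of convergence.
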